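\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}

\newcommand{\done}{\hspace*{\fill} $\Box$}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\title{\bf Global Inverse Optimality by Additive Feedback for a Class of Systems of Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A feedback law is additive if it is a sum of functions of one state variable each. Rodrigues, Henrion and Abedinpour Fallah used such laws to solve Hamilton-Jacobi-Bellman equations for certain systems of order two and three. This paper constructs additive laws that are globally stabilizing and optimal for a positive definite state cost plus a constant multiple of the squared input. For their second order family, with unrestricted coefficients, a necessary and sufficient condition is found for such a law to exist with a $\mathcal C^1$ radially unbounded value function. The continuous nonlinearity is only assumed to be strictly increasing near the origin and to have a slope there, possibly zero or infinite. The restriction on the order is then removed. For triangular systems that satisfy polynomial upper bounds and power-type lower bounds on the couplings, with a common odd order at the origin, the control law and the value function are polynomials given in closed form in terms of one sufficiently large gain. This covers every polynomial pure-feedback system with nonvanishing coupling derivatives and constant input gain. Under a stabilizability condition, smooth feedforward states with suitably bounded couplings can be appended in the nondegenerate case. This gives a global solution of a third order path following problem.
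\end{abstract}

\section{Introduction}

The Hamilton-Jacobi-Bellman (HJB) equation of a nonlinear system can rarely be solved for a cost that is fixed in advance. Inverse optimality, which goes back to \cite{kalman}, treats the state cost as part of the design. This freedom can be spent on making the controller simple. Here we ask for three properties:
\begin{enumerate}
\item The origin of the closed loop is globally asymptotically stable.
\item The controller is optimal for a running cost $Q(x)+ru^2$, with $Q$ positive definite and $r>0$ a given constant.
\item The controller is additive: $u=u_1(x_1)+\dots+u_n(x_n)$.
\end{enumerate}
The third property keeps the architecture of linear state feedback, with each gain replaced by a scalar function.

The search for additive optimal laws was proposed in \cite{rhf}, which is the closest earlier work. Its main result, Theorem 4, concerns the system
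\begin{equation}\label{planar}
\dot x_1=ax_1+f(x_2),\qquad \dot x_2=cx_1+df(x_2)+bu
\end{equation}
under hypotheses that include $c(ad-c)\ge0$ and $c^2\ge a^2d^2$. These force $c=ad$, because $(c-ad)^2=(a^2d^2-c^2)-2c(ad-c)$. If $a\neq0$, the value function found there vanishes on a line. If $a=c=0$, every zero of $f$ produces a closed loop equilibrium. Theorem 5 of \cite{rhf} treats a third order system and takes the positivity of the cost and of the value function as hypotheses.

Properties 1 and 2 without property 3 are well understood once a suitable control Lyapunov function is available \cite{fk,sjk}. References \cite{epk,pekk} obtain inverse optimal laws for strict-feedback systems by backstepping, and \cite{bsa} also treats feedforward systems. The input weight in \cite{bsa} depends on the state only through the Lyapunov function, so it can be made constant by rescaling that function. Reference \cite{kb} allows a prescribed nonquadratic input penalty with a state dependent weight. These designs do not give additive laws in general. Neither do power series methods \cite{ck}, which approximate the solution near the origin. Additive stabilizers are known under more restrictive conditions, for instance linear laws for triangular systems of linear growth \cite{tsinias}. Sums of powers of single states also appear in homogeneous sliding mode control \cite{dll}.

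This paper makes two contributions. The first is to decide, for all values of $a,b,c,d$ with $b\ne0$, when (\ref{planar}) admits a law with properties 1--3 and a $\mathcal C^1$ radially unbounded value function. Besides continuity, only a regularity condition at the origin is placed on $f$ (Theorems \ref{thm1} and \ref{thm2}). The second is a closed form solution in every order for systems satisfying the bounds (\ref{H1}) and (\ref{H2}) below (Theorem \ref{thm3}). These bounds allow polynomial growth of any degree and couplings that are not affine, and one law serves all systems with the same bounds. We are not aware of an earlier proof that this class can be globally stabilized by additive feedback, even without optimality. Theorem \ref{thm4} appends feedforward states. Our state costs are outputs of the design and differ from those of \cite{rhf}.

Several ingredients come from earlier work. The form of the value function in Lemma \ref{lem1} is from \cite{rhf}. Building a Lyapunov function from integrals in successive variables is the idea of \cite{cp,ql}. Pairing a low power with a high power is familiar from homogeneity in the bi-limit \cite{apa}. The proof of Theorem \ref{thm4} adapts saturated forwarding \cite{teel,mp} so that additivity and the HJB equation are preserved.

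Section \ref{sec2} defines the problem and solves it for (\ref{planar}). Section \ref{sec3} treats arbitrary order, and conclusions follow. Partial derivatives are written $V_{x_i}$. We use $|x|_i=\max_{j\le i}|x_j|$, and for $x\in\RE^n$ we put $|x|=|x|_{n+1}=|x|_n$. The letter $C$ denotes positive constants that may change from line to line.

\section{Problem Definition and Solution for Second Order Systems}\label{sec2}

Let $F=(f_1,\dots,f_n)$ be continuous on $\RE^n$ with $F(0)=0$, and let $b\ne0$, $r>0$. The problem is
\begin{equation}\label{problem}
\begin{array}{rl}
\inf & \displaystyle\int_0^\infty\{Q(x)+ru^2\}\,dt\\[2mm]
\text{s.t.} & \dot x_i=f_i(x)\quad(i<n),\qquad \dot x_n=f_n(x)+bu,\qquad x(0)=x_0.
\end{array}
\end{equation}
The infimum is over all locally integrable inputs and corresponding trajectories defined on $[0,\infty)$, with no terminal condition. From now on $b=1$ and $r=1/2$. The general case follows by dividing the control law by $b$ and multiplying $Q$ and the value function by $2r/b^2$.

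We call $V$ an \emph{additive solution} if it is of class $\mathcal C^1$, positive definite and radially unbounded, if
\begin{equation}\label{s}
s:=V_{x_n}=\psi_1(x_1)+\dots+\psi_n(x_n),\qquad \psi_i(0)=0,
\end{equation}
and if the function
\begin{equation}\label{hjb}
Q=\tfrac12s^2-\nabla V\cdot F
\end{equation}
has a positive infimum outside every neighborhood of the origin. Equation (\ref{hjb}) is the HJB equation of (\ref{problem}). The first lemma justifies this definition and gives the form that $V$ must have.

\begin{lemma}\label{lem1}
Let $V$ be an additive solution. Then $u=-s(x)$ is globally asymptotically stabilizing and optimal for (\ref{problem}), and the optimal cost is $V(x_0)$. If $n=2$, then $\psi_1$ and $h=V(\cdot,0)$ are of class $\mathcal C^1$ and
\begin{equation}\label{form}
V=h(x_1)+x_2\psi_1(x_1)+\int_0^{x_2}\psi_2(t)\,dt .
\end{equation}
\end{lemma}
{\bf Proof.} By (\ref{hjb}), every trajectory satisfies
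\[
Q+\tfrac12u^2=-\dot V+\tfrac12(u+s)^2 .
\]
For $u=-s$ this gives $\dot V\le-Q$. Hence the closed loop is globally asymptotically stable and its cost is $V(x_0)$. Any trajectory of finite cost has $x(T_j)\to0$ for some sequence $T_j\to\infty$, by the lower bound on $Q$. Integrating up to $T_j$ shows that its cost is at least $V(x_0)$. Finally, (\ref{form}) is the integral of (\ref{s}), and $\psi_1=V(\cdot,1)-V(\cdot,0)-V(0,1)$ is of class $\mathcal C^1$. \done

\medskip
In the rest of this section the system is (\ref{planar}), so that $f_1=ax_1+f(x_2)$ and $f_2=cx_1+df(x_2)$. The function $f$ is continuous and $f(0)=0$. There are two cases.

\subsection{Case I: $a<0$ or $a=c=0$}

In this case the behavior of $f$ away from the origin does not matter. Let $\tilde f(t)=\sgn(t)|f(t)|$.

\begin{theorem}\label{thm1}
(i) If $a<0$, then for all sufficiently large $k$ an additive solution is
\[
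V=\tfrac12k^{3/2}x_1^2+k\int_0^{x_2}\bigl(t+\tilde f(t)\bigr)dt .
\]
(ii) Let $a=c=0$, and suppose that $tf(t)>0$ for $0<|t|\le2\epsilon$, where $0<\epsilon\le1$. With $k=3|d|+2$, an additive solution is
\[
V=\tfrac12(x_2+\epsilon\tanh x_1)^2+k\epsilon\log\cosh x_1+k\int_0^{x_2}\tilde f(t)\,dt ,
\]
and the optimal law is $u=-\epsilon\tanh x_1-x_2-k\tilde f(x_2)$.
\end{theorem}
{\bf Proof.} Both functions are $\mathcal C^1$, positive definite and radially unbounded, and both satisfy (\ref{s}).

In (i), let $\varphi=x_2+\tilde f(x_2)$, so that $|\varphi|=|x_2|+|f|$. Then
\[
Q\ge k^{3/2}|a|x_1^2-(k^{3/2}+k|c|)|x_1\varphi|+(\tfrac12k^2-k|d|)\varphi^2 .
\]
This quadratic form in $(|x_1|,|\varphi|)$ is positive definite for large $k$.

In (ii), let $\psi=\epsilon\tanh x_1$ and $e=x_2+\psi$. Then $s=e+k\tilde f$ and $V_{x_1}=e\psi'+k\psi$, so
\[
Q\ge\tfrac12e^2-(|d|+1)|ef|+(\tfrac12k^2-k|d|)f^2+k(e\tilde f-\psi f).
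\]
If $|x_2|\le2\epsilon$, the last term is $kx_2f\ge0$. Otherwise $e\tilde f\ge\epsilon|f|\ge\psi f$, so it is again nonnegative. Since $k(k-2|d|)>(|d|+1)^2$, we get $Q\ge C^{-1}(e^2+f^2)$. If $Q\to0$ along a sequence of points, then $e\to0$, so eventually $|x_2|\le2\epsilon$. Then $f\to0$ gives $x_2\to0$, and $e\to0$ gives $x_1\to0$. \done

\begin{example}
Path following for a unicycle corresponds to $f=\sin$ and $a=c=d=0$. The law in \cite[Example 9]{rhf} leaves infinitely many equilibria. By Theorem \ref{thm1}, the law $u=-\tanh x_1-x_2-2\sgn(x_2)|\sin x_2|$ is optimal and globally stabilizing on $\RE^2$.
\end{example}

\subsection{Case II: $a>0$ or $a=0\ne c$}

For the remaining coefficients there are obstructions, and the next theorem identifies all of them.

\begin{theorem}\label{thm2}
Assume that $f$ is strictly increasing near $0$ and that $m=\lim_{t\to0}f(t)/t$ exists in $[0,\infty]$.
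\begin{enumerate}
\item[(i)] If $a=0$ and $c\neq0$, an additive solution exists if and only if $f(t)\ne0$ for all $t\ne0$.
\item[(ii)] If $a>0$, an additive solution exists if and only if $f(t)\neq0$ for all $t\ne0$, $|f(t)|\to\infty$ as $|t|\to\infty$, and $m>0$.
\end{enumerate}
\end{theorem}
{\bf Proof of necessity.} Let $V$ be an additive solution. By (\ref{hjb}) and (\ref{form}),
\begin{equation}\label{clf}
x\neq0,\ s=0\quad\Longrightarrow\quad V_{x_1}f_1<0,\qquad\text{where } V_{x_1}=h'(x_1)+x_2\psi_1'(x_1).
\end{equation}
The substitution $(x,u)\mapsto(-x,-u)$ replaces $f(t)$ by $-f(-t)$. It therefore suffices to prove each statement below on one half line.

\emph{Step 1: signs.} For $\xi>0$, minimize $V$ over the half plane $x_1\ge\xi$. At a minimizer $s=0$, hence $V_{x_1}\neq0$ by (\ref{clf}). The minimizer is thus a boundary point $(\xi,\tau)$, with $\tau=\tau(\xi)$, and
\begin{equation}\label{tau}
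V_{x_1}(\xi,\tau)>0,\qquad f(\tau)<-a\xi\le0 .
\end{equation}
In particular $\tau\ne0$. From $V(\xi,\tau)\le V(\xi,0)$ we obtain $\tau\psi_1(\xi)\le-V(0,\tau)<0$, and also $\tau\to0$ as $\xi\to0$. So $\psi_1$ has no positive zero, and $\tau<0<\psi_1(\xi)$ for small $\xi$. Consequently $\xi\psi_1(\xi)>0$ for all $\xi\neq0$, and $\psi_1'(0)\ge0$.

Since $h'(0)=0$, (\ref{clf}) at $(0,t)$ shows that $\psi_2(t)\neq0$ whenever $t>0$ and $f(t)\ge0$. As $V(0,t)>0$, it follows that
\begin{equation}\label{psi2}
\psi_2(q)>0\quad\text{if $q$ is the smallest positive zero of $f$.}
\end{equation}

\emph{Step 2: the case $a=0\neq c$.} Suppose that $f$ has a positive zero, and let $q$ be the smallest. On the lines $x_2=0$ and $x_2=q$ we have $2Q=s(s-2cx_1)$. On the second line both factors are positive at $x_1=0$, by (\ref{psi2}), and hence for all $x_1$. Let $x_1\to-\infty$. If $c<0$, then $s-2cx_1\le\psi_2(q)-2cx_1\to-\infty$. If $c>0$, positivity of $Q$ on the first line gives $\psi_1(x_1)<2cx_1$, so $s\to-\infty$. Both are contradictions, which proves necessity in (i).

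\emph{Step 3: for $a>0$, $f$ has no positive zero.} The function $\nu(t)=s(-f(t)/a,t)$ is the value of $s$ on the curve $f_1=0$. By (\ref{clf}) it has no zero on $(0,\infty)$. We claim that
\begin{equation}\label{nu}
\nu(t)<0\qquad(t>0).
\end{equation}
Suppose instead that $\nu>0$. Let $f$ be strictly increasing on $[0,\delta]$, and put $\xi_0=-f(\delta)/(2a)$. Choose $\xi_1\in(\xi_0,0)$ with $V(\xi_1,0)<\min_tV(\xi_0,t)$. Consider a minimizer of $V$ on the compact set
\[
\{x\in[\xi_0,\xi_1]\times[0,\delta]:\ f_1(x)\le0\}.
\]
It has $x_1>\xi_0$ and $x_2<\delta$. It does not lie on $x_2=0$, where $s<0$ and $x_2$ can be increased. It does not lie on $f_1=0$, where $s>0$ and $x_2$ can be decreased. So it has $f_1<0$ and $s=0$, and (\ref{clf}) gives $V_{x_1}>0$. Decreasing $x_1$ then lowers $V$, a contradiction. This proves (\ref{nu}).

A smallest positive zero $q$ of $f$ would give $\psi_2(q)=\nu(q)<0$, contrary to (\ref{psi2}).

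\emph{Step 4: for $a>0$, $m>0$.} Suppose that $m=0$, and let $\xi\downarrow0$. By (\ref{tau}), $\xi=o(|\tau|)$ and $|\tau|\psi_1'(\xi)<h'(\xi)$. From $Q(\xi,0)>0$ and $\psi_1(\xi)=O(\xi)$ we get
\[
a\xi h'(\xi)<\tfrac12\psi_1(\xi)^2-c\xi\psi_1(\xi)\le C\xi\psi_1(\xi).
\]
Hence $\psi_1'/\psi_1\le C/|\tau|\le1/(2\xi)$ for small $\xi$. The positive function $\psi_1(\xi)/\sqrt\xi$ is then nonincreasing near $0$. This is impossible, because it tends to $0$ as $\xi\downarrow0$.

\emph{Step 5: for $a>0$, $f(t)\to\infty$.} Suppose that $f_\infty=\liminf_{t\to\infty}f(t)$ is finite. We find $\xi'$ such that $s(\xi',t)<0$ for all large $t$, which contradicts radial unboundedness.

If $\psi_1'\le0$ on $(-\infty,-f_\infty/a)$, then $\psi_1$ attains its minimum over $(-\infty,0]$ at some $\xi'$, and $s(\xi',t)\le\nu(t)<0$.

Otherwise take $\xi<-f_\infty/a$ with $\psi_1'(\xi)>0$, and let $\xi'$ minimize $\psi_1$ on $[\xi,0]$. Choose $t_1>0$ such that $f_1(\xi,t_1)<0$ and $V_{x_1}(\xi,t)>0$ for all $t\ge t_1$. Let $t>t_1$. If $f_1(\xi,t)\le0$, then $-f(t)/a\in[\xi,0]$ and $s(\xi',t)\le\nu(t)<0$. If $f_1(\xi,t)>0$, let $t'$ be the last zero of $f_1(\xi,\cdot)$ in $(t_1,t)$. By (\ref{clf}), $s(\xi,\cdot)$ has no zero on $[t',t]$, and $s(\xi,t')=\nu(t')<0$. So $s(\xi',t)\le s(\xi,t)<0$.

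\medskip
\noindent{\bf Proof of sufficiency.} The hypotheses give $tf(t)>0$ for $t\neq0$. We take
\begin{equation}\label{V2}
V=k\int_0^{x_2}\bigl(y_1(x_1)+y_2(t)\bigr)dt+k^{3/2}\int_0^{x_1}\eta(t)\,dt
\end{equation}
with $k$ large, where $y_1,y_2,\eta$ do not depend on $k$ and are chosen as follows.

For small $v\ge0$ define the increasing function $\mu(v)=v+f^{-1}(v)-f^{-1}(-v)$, using the local inverse of $f$. If $a>0$, then $m>0$ gives $\mu(v)\le Cv$. Let $y_2$ be an increasing homeomorphism of $\RE$ with
\[
y_2^2=|f|\,\mu(|f|)\ \text{ near }0,\qquad |y_2(t)|^{1/10}\ge|t|+|f(t)|+\frac1{|f(t)|}\ \text{ for large }|t|.
\]
Choose a continuous increasing function $G$ on $[0,\infty)$, linear near $0$, such that
\begin{equation}\label{G}
|f(t)|\le2a\xi\quad\Longrightarrow\quad|y_2(t)|\le G(\xi)/2 .
\end{equation}
For $a=0$, $G(\xi)=\xi$ will do. For $a>0$ such a $G$ exists because the sets $\{|f|\le2a\xi\}$ are compact and shrink to $\{0\}$, and $|y_2|\le C|f|$ near $0$.

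Let $y_1$ be odd, $\mathcal C^1$, linear near $0$ and greater than $G$ on $(0,\infty)$, with
\[
y_1(\xi)=\Bigl(\int_\xi^\infty\frac{e^{-t}\,dt}{1+G(t)}\Bigr)^{-10}\qquad(\xi\ge1).
\]
For $\xi\ge1$ this formula gives $y_1\ge e^{10\xi}(1+G)$ and $|y_1'|\le10y_1^{11/10}$. Finally, let $\eta$ be continuous, odd and positive on $(0,\infty)$. For large $\xi$ take $\eta=y_1^{3/2}$. For small $\xi>0$ take $\eta(\xi)=\mu(v)$, where $v$ solves $v\mu(v)=y_1(\xi)^2/4$.

Write $y_i=y_i(x_i)$ and $\eta=\eta(x_1)$, and put
\[
E=|x_2y_1'f_1|+f_2^2,\qquad \mathcal S=\{x\neq0:\ |y_1+y_2|\le|y_1|/2\}.
\]
On $\mathcal S$ the variables $x_1,x_2$ are nonzero with opposite signs, and $|y_1|/2\le|y_2|\le3|y_1|/2$. By (\ref{G}), $|f|>2a|x_1|$ there. Hence $\eta f_1<0$ and $|f_1|\ge|f|/2$ on $\mathcal S$. We claim that
\begin{equation}\label{AB}
E+|\eta f_1|\le C(y_1^2+y_2^2)\ \text{ on }\RE^2,\qquad E\le C|\eta f_1|\ \text{ on }\mathcal S .
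\end{equation}
By compactness it is enough to check this near the origin and near infinity.

Near the origin let $w=|f(x_2)|$, and let $v$ correspond to $\xi=|x_1|$. Then $y_1^2=4v\mu(v)$ and $y_2^2=w\mu(w)$. We have
\[
|f_1|\le C(v+w),\qquad |x_2y_1'|+|\eta|\le C\bigl(\mu(v)+\mu(w)\bigr),\qquad f_2^2\le C(y_1^2+y_2^2).
\]
Since $\mu$ is increasing, the first bound in (\ref{AB}) follows. On $\mathcal S$ we have $v\mu(v)\le w\mu(w)\le9v\mu(v)$, so $v\le w$ and $\mu(w)\le9\mu(v)$. Thus $|\eta f_1|\ge y_2^2/18\ge(y_1^2+y_2^2)/90$, which gives the second bound.

Near infinity $Y=|y_1|+|y_2|$ is large, and $|x_1|+|x_2|+|f|\le CY^{1/10}$. Hence $E\le CY^{13/10}$ and $|\eta f_1|\le CY^{16/10}$. On $\mathcal S$ both $|y_i|$ are comparable to $Y$, so $|\eta f_1|\ge C^{-1}Y^{14/10}$. This proves (\ref{AB}).

Now $s=k(y_1+y_2)$. Using $sf_2\le s^2/4+f_2^2$, for $k\ge1$ we get
\[
Q\ge\tfrac14k^2(y_1+y_2)^2-kE-k^{3/2}\eta f_1 .
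\]
Off $\mathcal S$ we have $y_1^2+y_2^2\le13(y_1+y_2)^2$. So for large $k$, (\ref{AB}) gives $Q\ge y_1^2+y_2^2$ off $\mathcal S$ and $Q\ge|\eta f_1|$ on $\mathcal S$. Thus $Q$ is positive definite and radially unbounded.

It remains to check $V$. The function $V(x_1,\cdot)$ has the unique minimizer $\tau=y_2^{-1}(-y_1(x_1))$, which is continuous in $x_1$. The minimum value $\bar V(x_1)$ therefore has derivative $k\tau y_1'+k^{3/2}\eta$. For $x_1\neq0$ the point $(x_1,\tau)$ lies in $\mathcal S$, so $|\tau y_1'|\le C|\eta|$ by (\ref{AB}). For large $k$ we conclude that $V\ge\bar V\ge\int_0^{x_1}\eta$. Also $V(0,x_2)>0$ for $x_2\neq0$, and $V\to\infty$ as $|x_2|\to\infty$ uniformly for bounded $x_1$. Hence $V$ is positive definite and radially unbounded. \done

\begin{remark}
The conditions do not involve $b$, $d$ or $r$. The proof of necessity uses only $Q(x)>0$ for $x\ne0$, and it assumes no monotonicity of $\psi_1$ or $\psi_2$.
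\end{remark}

\begin{example}\label{exlist}
For $f(t)=t+t^3$ and for $f(t)=t^{1/3}$, an additive solution exists for all $a,c,d$. For $f(t)=t^3$ and for $f=\tanh$, it exists exactly when $a\le0$. For $f=\sin$, it exists exactly when $a<0$ or $a=c=0$. In particular $\dot x_1=x_1+x_2^3$, $\dot x_2=u$ has no additive solution, although it has a continuous global stabilizer \cite{ql}.
\end{example}

\section{Problem Definition and Solution for Systems of Arbitrary Order}\label{sec3}

We return to (\ref{problem}) with any $n\ge1$. Unbounded couplings are treated first, and feedforward states are added afterwards.

\subsection{Case I: Triangular systems of polynomial growth}

Assume that there are an odd integer $\ell\ge1$, an integer $N\ge\ell$, and constants $\alpha\in(0,1]$ and $\gamma,M>0$ such that, for all $x$,
\begin{align}
|f_i(x)|&\le M\bigl(|x|_{i+1}^\ell+|x|_{i+1}^N\bigr),&& i\le n,\label{H1}\\
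\sgn(x_{i+1})f_i(x)&\ge\gamma\min\bigl\{|x_{i+1}|^\ell,|x_{i+1}|^\alpha\bigr\}-M\bigl(|x|_i^\ell+|x|_i^N\bigr),&& i<n.\label{H2}
\end{align}
Only these bounds are triangular. The continuous functions $f_i$ may depend on all the states.

Fix an odd integer $p\ge(4N+1)/\alpha$ and put
\[
\rho_i=p^{i-1},\qquad R=p^n,\qquad\delta_i=(N+1)(\rho_n-\rho_i).
\]
For a gain $K\ge1$ define
\[
\psi_i(x_i)=K^{R-\ell\rho_i}x_i^\ell+x_i^{R/\rho_i},\qquad s_i=\sum_{j\le i}\psi_j(x_j),
\]
\[
w_i=K^{\delta_i}+\sum_{j\le i}x_j^{\delta_i/\rho_j}\quad(i<n),\qquad w_n=1 .
\]
The exponents $R/\rho_i$ are odd integers larger than $\ell$. The exponents $\delta_i/\rho_j=(N+1)p^{i-j}(p^{n-i}-1)$ are even integers. The proposed value function is the polynomial
\begin{equation}\label{Vn}
V=\sum_{i=1}^nW_i,\qquad W_i=\int_0^{x_i}(w_is_i)(x_1,\dots,x_{i-1},t)\,dt .
\end{equation}
Since $w_n=1$, it satisfies $V_{x_n}=s_n$, which is of the form (\ref{s}).

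The estimates treat $K$ as an extra coordinate of weight $1$ and give $x_j$ the weight $\rho_j$. Small and large states can then be handled by one computation. For $x\neq0$ let
\[
\Lambda=\max\bigl\{K,|x_1|^{1/\rho_1},\dots,|x_n|^{1/\rho_n}\bigr\},\qquad
\kappa=\frac K\Lambda,\qquad z_j=\frac{x_j}{\Lambda^{\rho_j}},
\]
\[
\theta=\max_j|z_j|,\qquad t_i=\frac{|s_i|}{\theta^\ell\Lambda^R}.
\]
Then $\Lambda\ge K$ and $\max\{\kappa,\theta\}=1$. Put also
\[
B=R+(N+1)\rho_n,\qquad D_i=\delta_i+R+\rho_i=B-N\rho_i .
\]
In Lemma \ref{lem2} and Theorem \ref{thm3}, constants depend only on $n,\ell,N,\alpha,\gamma,M,p$. In particular they do not depend on $K$.

\begin{lemma}\label{lem2}
For $K\ge1$ and $x\ne0$ the following hold.
\begin{enumerate}
\item[(a)] $|\psi_j|\le2|z_j|^\ell\Lambda^R$ and $1/2\le\max_it_i\le2n$.
\item[(b)] $t_i\Lambda^{\delta_i}/(2n)\le w_i\le n\Lambda^{\delta_i}$.
\item[(c)] $|W_i|\le C\theta^{\ell+1}\Lambda^{D_i}$ and $|(W_i)_{x_j}|\le C\theta^\ell\Lambda^{D_i}$.
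\item[(d)] $|f_n|\le2M\theta^\ell\Lambda^{N\rho_n}$. For $i<n$, $|f_i|\le2M\theta^\ell\Lambda^{N\rho_{i+1}}$ and
\[
\sgn(x_{i+1})f_i\ge\gamma|z_{i+1}|^\ell\Lambda^{(4N+1)\rho_i}-2M\theta^\ell\Lambda^{N\rho_i}.
\]
\end{enumerate}
\end{lemma}
{\bf Proof.} We have
\begin{equation}\label{psiz}
|\psi_j|\Lambda^{-R}=\kappa^{R-\ell\rho_j}|z_j|^\ell+|z_j|^{R/\rho_j},
\end{equation}
which gives the upper bounds in (a). If $|z_j|=\theta$, then (\ref{psiz}) is at least $\theta^\ell$, because $\kappa=1$ or $\theta=1$. Since $\psi_j=s_j-s_{j-1}$, with $s_0=0$, the lower bound follows.

The upper bound in (b) is immediate. So is the lower bound when $i=n$ or $\kappa=1$. Otherwise $\theta=1$. Let $\omega\le1$ be the largest of $\kappa$ and the numbers $|z_j|^{1/\rho_j}$ with $j\le i$. By (\ref{psiz}), $t_i\le2n\omega^R$. Since $\delta_i\le R$, we get $w_i\Lambda^{-\delta_i}\ge\omega^{\delta_i}\ge\omega^R\ge t_i/(2n)$.

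For (c), note that $W_i$ is a fixed polynomial in $(K,x)$. Each of its monomials has weighted degree $D_i$ and ordinary degree at least $\ell+1$ in $x$.

For (d), insert $|x|_i\le\theta\Lambda^{\rho_i}$ in (\ref{H1}) and (\ref{H2}). The minimum in (\ref{H2}) is at least $|z_{i+1}|^\ell\Lambda^{\alpha\rho_{i+1}}$, and $\alpha\rho_{i+1}\ge(4N+1)\rho_i$. \done

\begin{theorem}\label{thm3}
Assume (\ref{H1}) and (\ref{H2}). There is $K_0$, depending only on $n,\ell,N,\alpha,\gamma,M,p$, such that for every $K\ge K_0$ the polynomial (\ref{Vn}) is an additive solution. The law
\begin{equation}\label{un}
u=-\sum_{i=1}^n\Bigl(K^{p^n-\ell p^{i-1}}x_i^\ell+x_i^{p^{n+1-i}}\Bigr)
\end{equation}
is globally asymptotically stabilizing and optimal for the state cost (\ref{hjb}), and
\begin{equation}\label{Qlow}
Q(x)\ge K\bigl(|x|^{2\ell}+|x|^{2N}\bigr).
\end{equation}
If $\ell=1$, the closed loop trajectories satisfy $V(x(t))\le e^{-Kt}V(x_0)$.
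\end{theorem}
{\bf Proof.} \emph{Positivity of $Q$.} Let $x\neq0$. From (\ref{hjb}) and (\ref{Vn}),
\[
Q=\sum_{i<n}(-w_is_if_i)+\bigl(\tfrac12s_n^2-s_nf_n\bigr)-\sum_{j<i}(W_i)_{x_j}f_j .
\]
In the last sum $\rho_{j+1}\le\rho_i$. By (c) and (d), each of its terms is at most $C\theta^{2\ell}\Lambda^{D_i+N\rho_i}=C\theta^{2\ell}\Lambda^B$ in absolute value. Define
\[
T_i=\frac{-w_is_if_i}{\theta^{2\ell}\Lambda^B}\quad(i<n),\qquad
T_n=\frac{\frac12s_n^2-s_nf_n}{\theta^{2\ell}\Lambda^B},\qquad X_i=t_i\Lambda^{N\rho_i}.
\]
We claim that
\begin{equation}\label{Ti}
T_i\ge C^{-1}X_i^3-CX_{i+1}-C\qquad(i<n).
\end{equation}
Since $\delta_i+R=B-(N+1)\rho_i$, part (b) gives
\begin{equation}\label{ws}
\frac{t_i^2}{2n}\Lambda^{-(N+1)\rho_i}\le\frac{w_i|s_i|}{\theta^\ell\Lambda^B}\le nt_i\Lambda^{-(N+1)\rho_i}.
\end{equation}

Suppose first that $t_i>2t_{i+1}$. Then $\psi_{i+1}=s_{i+1}-s_i$ has the sign of $-s_i$, and so does $x_{i+1}$. Moreover $|\psi_{i+1}|\ge|s_i|/2$, so (a) gives $|z_{i+1}|^\ell\ge\theta^\ell t_i/4$. By (d),
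\[
-w_is_if_i\ge w_i|s_i|\,\theta^\ell\Bigl(\frac\gamma4t_i\Lambda^{(4N+1)\rho_i}-2M\Lambda^{N\rho_i}\Bigr).
\]
With (\ref{ws}) this yields $T_i\ge\gamma X_i^3/(8n)-C$.

Suppose next that $t_i\le2t_{i+1}$. Then (d) and (\ref{ws}) give $|T_i|\le Ct_i\Lambda^{N\rho_{i+1}}\le CX_{i+1}$. Also $X_i^3\le8n^2X_{i+1}$, because $t_i\le2n$ and $3\rho_i\le\rho_{i+1}$. So (\ref{Ti}) holds in both cases.

For the last term, $2R-B=(p-N-1)\rho_n\ge3N\rho_n$ and $R+N\rho_n<B$. Using $t_n\le2n$, we get
\[
T_n\ge\tfrac12t_n^2\Lambda^{3N\rho_n}-C\ge\frac{X_n^3}{4n}-C .
\]
Let $X=\max_iX_i$. Adding the estimates gives
\[
\frac{Q}{\theta^{2\ell}\Lambda^B}\ge C^{-1}X^3-CX-C .
\]
By (a), $X\ge\Lambda/2\ge K/2$. Hence for large $K$
\begin{equation}\label{Qtheta}
Q\ge2K\theta^{2\ell}\Lambda^B .
\end{equation}
This implies (\ref{Qlow}), since $|x|\le\theta\Lambda^{\rho_n}$ and $B\ge2N\rho_n$.

\emph{Positivity of $V$.} We show by induction on $i$ that there is a constant $c_i>0$ such that, for large $K$,
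\begin{equation}\label{Vlow}
V(x)\ge c_i\theta^{\ell+1}\Lambda^{D_i}\qquad\text{if } x\neq0\text{ and }x_j=0\text{ for all }j>i .
\end{equation}
For such an $x$, let $x'$ be obtained by replacing $x_i$ with $0$. Then $V(x)=V(x')+W_i(x)$, and $V(x')\ge0$ by induction or because $x'=0$. Let $\epsilon\in(0,1)$ be a constant to be fixed.

Suppose that $|z_j|\le\epsilon\theta$ for all $j<i$, which is always so when $i=1$. Then $|z_i|=\theta$. Write
\[
W_i=\int_0^{x_i}w_i\psi_i\,dt+s_{i-1}\int_0^{x_i}w_i\,dt .
\]
All monomials of the first term are nonnegative. They include positive multiples of $K^{D_i-(\ell+1)\rho_i}x_i^{\ell+1}$ and of $x_i^{D_i/\rho_i}$. As $\kappa=1$ or $\theta=1$, this term is at least $C^{-1}\theta^{\ell+1}\Lambda^{D_i}$. By (a) and (b), the second term is at most $C\epsilon\theta^{\ell+1}\Lambda^{D_i}$ in absolute value. Fixing $\epsilon$ small, independently of $K$, gives (\ref{Vlow}).

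Suppose instead that $|z_j|>\epsilon\theta$ for some $j<i$. Let $\Lambda',\theta'$ be the quantities associated with $x'$. Since $\Lambda'\le\Lambda$, we have $\theta'\ge\epsilon\theta$. Also $\Lambda'\ge\epsilon\Lambda$: if $\kappa=1$ then $\Lambda'=\Lambda$, and if $\theta=1$ then $|x_j|^{1/\rho_j}\ge\epsilon\Lambda$. The induction hypothesis, the inequality $D_{i-1}\ge D_i+1$ and (c) give
\[
V(x)\ge\bigl(c_{i-1}\epsilon^{\ell+1+D_{i-1}}K-C\bigr)\theta^{\ell+1}\Lambda^{D_i}.
\]
This proves (\ref{Vlow}) for large $K$.

Taking $i=n$ and using $D_n\ge(\ell+1)\rho_n$, we obtain $V\ge c_n|x|^{\ell+1}$. Thus $V$ is an additive solution and Lemma \ref{lem1} applies. If $\ell=1$, then (c) gives $V\le C\theta^2\Lambda^{B-1}\le\theta^2\Lambda^B$ for large $K$. By (\ref{Qtheta}), $\dot V\le-Q\le-KV$ in closed loop. \done

\medskip
For polynomial systems the hypotheses follow from the usual regularity condition.

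\begin{corollary}\label{cor}
Let $F$ be polynomial with $F(0)=0$. For $i<n$, suppose that $f_i$ depends only on $x_1,\dots,x_{i+1}$ and that $\partial f_i/\partial x_{i+1}$ vanishes nowhere. Then there is an additive solution for which $V$, $Q$ and the optimal law are polynomials.
\end{corollary}
{\bf Proof.} After changing the signs of some states and of the input, we may assume $\partial f_i/\partial x_{i+1}>0$. We verify (\ref{H1}) and (\ref{H2}) with $\ell=1$. The first is clear.

The polynomial $f_i$ is an increasing bijection in $x_{i+1}$, and its inverse is continuous in all variables. Hence
\[
\sigma(v)=\max\{|x_{i+1}|:\ |x|_i\le v,\ |f_i|\le v\}
\]
is finite and nondecreasing. It is semialgebraic, and a semialgebraic function of one variable grows at most polynomially \cite[Section 2.6]{bcr}. So $\sigma(v)<Av^{1/\alpha}$ for $v\ge1$, with $A\geq1$ and $\alpha\in(0,1]$ common to all $i$.

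If $|x_{i+1}|\ge A\max\{1,|x|_i\}^{1/\alpha}$, take $v=(|x_{i+1}|/A)^\alpha$. Then $|x|_i\le v$ and $|x_{i+1}|>\sigma(v)$, so $\sgn(x_{i+1})f_i>v$, which gives (\ref{H2}). If this inequality on $|x_{i+1}|$ fails and $|x|_i\ge1$, then $|x_{i+1}|$ and $|f_i|$ are bounded by a constant times a fixed power of $|x|_i$. So (\ref{H2}) holds for large $M$ and $N$. The remaining values of $(x_1,\dots,x_{i+1})$ lie in a compact box. There the mean value theorem gives $\sgn(x_{i+1})f_i\ge C^{-1}|x_{i+1}|-C|x|_i$. \done

\begin{remark}
Neither $V$ nor $u$ depends on $F$ except through the constants in (\ref{H1}) and (\ref{H2}). Only $Q$ changes from one system to another. By increasing $N$ and $K$, the cost can be made to exceed any given polynomial that is $O(|x|^{2\ell})$ at the origin.
\end{remark}

\begin{example}
The order $n$ version of (\ref{planar}) is
\[
f_i=\sum_{j\le i}a_{ij}x_j+\sum_{j<i}d_{ij}\phi_j(x_{j+1})+\phi_i(x_{i+1}),
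\]
with the last term omitted for $i=n$. Theorem \ref{thm3} applies with $\ell=1$, for arbitrary $a_{ij}$ and $d_{ij}$, if the $\phi_i$ are continuous and
\[
\gamma\min\{|t|,|t|^\alpha\}\le\sgn(t)\phi_i(t)\le C(|t|+|t|^N).
\]
If $a_{ij}=0$ and $\phi_i(t)=t^3$, it applies with $\ell=3$. This extends \cite[Example 8]{rhf} to every order.
\end{example}

\begin{example}
Exponential growth of the degree with $n$ cannot be avoided by laws whose terms $\psi_i$ have the sign of their argument, as they do in (\ref{un}). Let $N\ge3$ be odd and $n\ge2$, and take
\[
f_1=x_2+x_1^N,\qquad f_i=x_{i+1}-x_i^N\quad(1<i<n),\qquad f_n=-x_n^N .
\]
Theorem \ref{thm3} gives a law of degree $(4N+1)^n$. Let $u=-\sum\psi_i(x_i)$ be any locally Lipschitz global stabilizer with $t\psi_i(t)\ge0$. The curve $f_1=\dots=f_{n-1}=0$ is given by $x_1=t$ and $x_i=-t^{N^{i-1}}$ for $i\ge2$. Let $g(t)$ be the value of $f_n+u$ on it, so that $g(t)\ne0$ for $t\ne0$. The map $x\mapsto(x_1,f_1,\dots,f_{n-1})$ is an orientation preserving diffeomorphism. Hence the index of the closed loop field is $(-1)^{n-1}$ times the degree of $g$ at $0$. An asymptotically stable equilibrium has index $(-1)^n$ \cite[Section 52]{kz}. Therefore $g(t)<0$ for $t>0$, which implies $\psi_1(t)>t^{N^n}$.
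\end{example}

\subsection{Case II: Systems with additional feedforward states}

Condition (\ref{H2}) excludes bounded couplings such as the sine. To admit them, append to (\ref{problem}) the equations
\begin{equation}\label{ff}
\dot\zeta_k=g_k(x,\zeta_1,\dots,\zeta_{k-1}),\qquad k=1,\dots,q,
\end{equation}
where $g_k$ is continuous, $g_k(0)=0$ and $|g_k|\le M(1+|x|^N)$. Additive solutions are defined as before for the state $(x,\zeta)$, with $s=V_{x_n}$.

\begin{theorem}\label{thm4}
Assume (\ref{H1}) and (\ref{H2}) with $\ell=1$. Suppose that all $f_i$ and $g_k$ are of class $\mathcal C^2$ near the origin, and that the linearization of the extended system is stabilizable. Then the extended system has a smooth additive solution, with optimal law
\[
u=-s_n(x)-\sum_{k=1}^q\beta_k\tanh\zeta_k
\]
for suitable nonzero constants $\beta_k$.
\end{theorem}
{\bf Proof.} Fix $K\ge K_0$, and let $Q^0(x)$ be the cost from Theorem \ref{thm3}. Constants may now depend on $K$ and on the system. We add one state at a time. Let $z=(x,\zeta_1,\dots,\zeta_{k-1})$ obey $\dot z=F(z)+eu$, where $e$ is the unit vector along $x_n$. Put $Z=\sum_{j<k}\tanh^2\zeta_j$. The induction hypothesis is that this system has a smooth additive solution $V$, with $s$ of the stated form, such that
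\begin{equation}\label{ind}
V\ge C^{-1}(|x|^2+Z),\qquad Q\ge C^{-1}\bigl(Q^0(x)+Z\bigr).
\end{equation}
For $k=1$ this was shown in the proof of Theorem \ref{thm3}.

Near the origin, $\nabla V=O(|z|)$ and $\nabla V\cdot(F-es)\le-C^{-1}|z|^2$. Hence $|F-es|\ge C^{-1}|z|$, and the Jacobian $A$ of $F-es$ at $0$ is invertible. Write $g=g_k$ and define
\[
\lambda=-Dg(0)A^{-1},\qquad\beta=\lambda e,\qquad
L(z)=\lambda\,(x,\tanh\zeta_1,\dots,\tanh\zeta_{k-1})^T .
\]
If $\beta=0$, then $\lambda DF(0)+Dg(0)=0$. In that case $\zeta_k+\lambda z$ is constant along the linearization for every input, contrary to stabilizability. So $\beta\neq0$.

With $T=\tanh\zeta_k$ and $\epsilon>0$, set
\[
V^+=V+\epsilon\bigl(\log\cosh\zeta_k+TL\bigr).
\]
Then $V^+_{x_n}=s+\epsilon\beta T$, and (\ref{hjb}) gives
\[
Q^+=Q+\tfrac12\epsilon^2\beta^2T^2-\epsilon T\Delta-\epsilon(1-T^2)Lg,\qquad
\Delta=g+\nabla L\cdot F-\beta s .
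\]
The functions $\Delta$ and $Lg$ depend only on $z$. Both are $O(|z|^2)$ near the origin, because $D\Delta(0)=Dg(0)+\lambda A=0$. Globally they are bounded by $C(1+|x|^{N+1}+|s_n(x)|)$. This is at most $C(1+Q^0(x))$, by (\ref{Qlow}), (\ref{Qtheta}) and Lemma \ref{lem2}(a). From (\ref{ind}) we conclude that $|\Delta|+|Lg|\le CQ$ everywhere. For small $\epsilon$, therefore,
\[
Q^+\ge\tfrac12Q+\tfrac12\epsilon^2\beta^2T^2 .
\]
Next, $\log\cosh\zeta_k\ge T^2/2$, $|TL|\le T^2/4+L^2$ and $L^2\le CV$. For small $\epsilon$ these give
\[
V^+\ge\tfrac12V+\tfrac12\epsilon\log\cosh\zeta_k .
\]
Thus $V^+$ is an additive solution satisfying (\ref{ind}) at the next stage, with $\beta_k=\epsilon\beta$. \done

\begin{example}
Consider the third order path following model $\dot x_1=\sin x_2$, $\dot x_2=x_3$, $\dot x_3=u$. The law in \cite[Example 10]{rhf} leaves the equilibria $(-2j\pi,j\pi,0)$ for every integer $j$. The step used in the last proof can be applied to the quadratic solution $V_0=x_2^2+x_2x_3+x_3^2$ of the double integrator. With $T=\tanh x_1$ it gives
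\[
V=V_0+\tfrac18\bigl(\log\cosh x_1+T(2x_2+x_3)\bigr),\qquad u=-\tfrac18\tanh x_1-x_2-2x_3,
\]
\[
Q=\tfrac12x_2^2+x_3^2+\tfrac1{128}T^2+\tfrac18T(x_2-\sin x_2)-\tfrac18(1-T^2)(2x_2+x_3)\sin x_2 .
\]
Using $|x_2-\sin x_2|\le x_2^2/2$, $|\sin x_2|\le|x_2|$ and $(2x_2+x_3)^2\le4V_0$, we find
\[
Q\ge\tfrac1{128}T^2+\tfrac18x_2^2+\tfrac{15}{16}x_3^2,\qquad
V\ge\tfrac12V_0+\tfrac1{16}\log\cosh x_1 .
\]
The law is therefore optimal and globally asymptotically stabilizing on $\RE^3$. Theorem \ref{thm4} also applies to the chain $\dot x_i=\sin x_{i+1}$, $\dot x_n=u$ of any length, with $x_{n-1},\dots,x_1$ as the appended states.
\end{example}

\section{Conclusions}

Additive feedback achieves global stability and exact inverse optimality well beyond orders two and three. For the second order family (\ref{planar}), existence was decided for all coefficients under a local regularity condition on $f$. For triangular systems satisfying (\ref{H1}) and (\ref{H2}), one polynomial formula solves the HJB equation in every order, and positivity of the cost and of the value function is proved rather than assumed.

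The method has limitations. The exponents and gains in (\ref{un}) are very large and have not been optimized. The state cost can be bounded from below at will, but it cannot be prescribed. Theorem \ref{thm3} requires all couplings to have the same order at the origin, so it does not contain every third order case allowed in \cite{rhf}. Example \ref{exlist} shows that some condition at the origin is unavoidable. Theorems \ref{thm1} and \ref{thm2} need no upper bound on the growth of $f$, and we do not know whether the polynomial bound can be removed in higher order.

\begin{thebibliography}{99}

\bibitem{rhf} L. Rodrigues, D. Henrion and M. Abedinpour Fallah, ``An inverse optimality method to solve a class of optimal control problems,'' arXiv:1002.2900, 2010.

\bibitem{kalman} R. E. Kalman, ``When is a linear control system optimal?'' \emph{J. Basic Engineering}, vol. 86, 1964.

\bibitem{fk} R. A. Freeman and P. V. Kokotovi\'c, ``Inverse optimality in robust stabilization,'' \emph{SIAM J. Control Optim.}, vol. 34, 1996.

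\bibitem{sjk} R. Sepulchre, M. Jankovi\'c and P. V. Kokotovi\'c, \emph{Constructive Nonlinear Control}, Springer, 1997.

\bibitem{epk} K. Ezal, Z. Pan and P. V. Kokotovi\'c, ``Locally optimal and robust backstepping design,'' \emph{IEEE Trans. Automat. Control}, vol. 45, 2000.

\bibitem{pekk} Z. Pan, K. Ezal, A. J. Krener and P. V. Kokotovi\'c, ``Backstepping design with local optimality matching,'' \emph{IEEE Trans. Automat. Control}, vol. 46, 2001.

\bibitem{bsa} S. Benachour, H. Stein Shiromoto and V. Andrieu, ``Locally optimal controllers and globally inverse optimal controllers,'' \emph{Automatica}, vol. 50, 2014; arXiv:1502.03415.

\bibitem{kb} M. Krstic and L. Bhan, ``Families of control-cost-parametrized inverse-optimal universal stabilizers,'' arXiv:2606.09047, 2026.

\bibitem{ck} N. A. Corbin and B. Kramer, ``Nonlinear feedback control in high dimensions using the polynomial-polynomial regulator,'' arXiv:2610.15942, 2026.

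\bibitem{tsinias} J. Tsinias, ``A theorem on global stabilization of nonlinear systems by linear feedback,'' \emph{Systems Control Lett.}, vol. 17, 1991.

\bibitem{dll} S. Ding, A. Levant and S. Li, ``Simple homogeneous sliding-mode controller,'' \emph{Automatica}, vol. 67, 2016.

\bibitem{cp} J.-M. Coron and L. Praly, ``Adding an integrator for the stabilization problem,'' \emph{Systems Control Lett.}, vol. 17, 1991.

\bibitem{ql} C. Qian and W. Lin, ``A continuous feedback approach to global strong stabilization of nonlinear systems,'' \emph{IEEE Trans. Automat. Control}, vol. 46, 2001.

\bibitem{apa} V. Andrieu, L. Praly and A. Astolfi, ``Homogeneous approximation, recursive observer design, and output feedback,'' \emph{SIAM J. Control Optim.}, vol. 47, 2008.

\bibitem{teel} A. R. Teel, ``Global stabilization and restricted tracking for multiple integrators with bounded controls,'' \emph{Systems Control Lett.}, vol. 18, 1992.

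\bibitem{mp} F. Mazenc and L. Praly, ``Adding integrations, saturated controls, and stabilization for feedforward systems,'' \emph{IEEE Trans. Automat. Control}, vol. 41, 1996.

\bibitem{bcr} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{kz} M. A. Krasnosel'skii and P. P. Zabreiko, \emph{Geometrical Methods of Nonlinear Analysis}, Springer, 1984.

\end{thebibliography}

\end{document}
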